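# The Tradeoff Region of Secure Exact Repair with Deterministic Conferencing Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(n,k,d,\ell)$ secure exact-repair problem, the helpers transmit straight to the replacement node, which may thereby learn far more than the content it has to restore. We ask how the storage–bandwidth tradeoff changes if the helpers may first talk to one another over private links. Repair remains deterministic, so all randomness must be stored and repaired, and the eavesdropper sees everything that $\ell$ nodes ever store or receive.

When the bandwidth limit applies to each directed link, we determine the tradeoff region for every $(n,k,d,\ell)$, allowing nonlinear codes and any number of rounds. It has exactly two corner points if $1\le \ell\le k-2$, and one otherwise. If $k<d$ and $\ell\ge1$, codes in which any $k$ nodes determine all the stored data are strictly suboptimal.

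For $k=d$, we also determine the region when the limit applies to the total amount that each helper extracts and to the total amount that it sends. This region is the non-secure region magnified by $d(d+1)/((d-\ell)(d-\ell+1))$. All $d$ corner points thus survive for every $\ell<d$, with no more traffic than in ordinary repair.

## I. Introduction

An $(n,k,d)$ exact-repair regenerating code [1] stores a file of size $B$ on $n$ nodes of capacity $\alpha$. Any $k$ nodes recover the file. When a node fails, its replacement (the *newcomer*) restores the lost content from any $d$ *helpers*, each of which supplies data of size $\beta$. In the secure version of the problem [2]–[4], the data sent to any $\ell$ newcomers must reveal nothing about the file.

Secrecy changes the shape of the tradeoff between $\alpha/B$ and $\beta/B$. Shao, Liu, Tian and Shen [5] showed that for large $\ell$ the region has only one corner, the point of Shah, Rashmi and Kumar [3] (the SRK point). They also found a second corner for $(7,6,6,1)$ by securing the layered codes of [6]. Without secrecy, the same system has six corners. For $k=d=n-1$, the SRK point is the only corner exactly when $\ell\ge\lceil (d-1)/4\rceil$ [7]. The achievable points of [5] were extended to all $n$ in [8].

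The construction in [5] shows why corners disappear. Its data are arranged in parity groups of $t$ symbols that sum to zero, stored on $t$ different nodes. A newcomer needs one symbol of a group but receives the other $t-1$, so an eavesdropper at *any* member learns the whole group. Long groups save storage, but they are more often exposed.

Now suppose that one member of the group acts as a hub. In every repair the surviving symbols go to the hub, which passes on only the missing one, or keeps it if the hub is itself the newcomer. The traffic is still $t-1$ symbols. The hub sees the whole group, while every other member sees only its own symbol. This leads to our question: *how much of the price of secrecy comes from forbidding the helpers to talk to each other?*

The closest earlier work is that of Huang and Bruck [9]. They repair any linear secret sharing scheme securely in two rounds, and so attain the secret sharing limit $\alpha/B=1/(k-\ell)$; see also [10]. Their protocol departs from the model of [5] in two ways: the helpers communicate, and they draw fresh private randomness in each repair. Local randomness is also the resource used in interactive secure summation [11]. We make only the first change. As in [5], all randomness is chosen at encoding time. Any mask used in a repair therefore takes up storage and must itself be repaired securely. Our setting also differs from cooperative repair [12], where the communicating parties are newcomers, and from repair on graphs [13], where relays process data in order to save bandwidth.

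We obtain three results.

- With a limit $\beta$ on each directed link, we find the entire region for all $(n,k,d,\ell)$. The minimum normalized storage is
$$\frac1{k-\ell}\left(1+\frac{k\ell}{d(2d-k-\ell+1)}\right).$$
There is one corner point at $\ell=0$ and there are two for $1\le\ell\le k-2$, so in this model secrecy *creates* the tradeoff. The corners are attained by explicit linear codes with at most three rounds.
- A standard way to build a secure code is to encode the file and a key together with a non-secure code, so that any $k$ nodes recover both. In the same model, we show that this multiplies the minimum storage in excess of $1/(k-\ell)$ by exactly $d/k$.
- A per-link limit allows more total traffic than ordinary repair does. For $k=d$ we also solve the problem in which each helper extracts at most $\beta$ from its content and sends at most $\beta$ in total. Secrecy then only rescales the non-secure region, and no corner point is lost.

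## II. Problem Formulation and Known Results

Fix integers $0\le\ell<k\le d<n$, and write $[a:b]=\{a,\dots,b\}$. The message $\mathsf M$ and the key $\mathsf K$ are independent and uniform on finite sets, and $B=H(\mathsf M)>0$. A code has two parts:

- for each node $a\in[1:n]$, a content $\mathsf W_a=f_a(\mathsf M,\mathsf K)$ of size at most $\alpha$, where size means the logarithm of the alphabet size;
- for each newcomer $i$ and each set $\mathcal D\not\ni i$ of $d$ helpers, a *repair protocol*.

A repair protocol is a finite list of transmissions between members of $\mathcal D\cup\{i\}$. The sender, receiver and alphabet of each transmission are fixed in advance. Its value is a function of what the sender received earlier in the list and, if the sender is a helper, of the sender's content.

The *view* $\mathsf V_a$ of node $a$ consists of $\mathsf W_a$ and everything that $a$ receives, as newcomer or as helper, in all the repair protocols. We require:

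- (message recovery) the contents of any $k$ nodes determine $\mathsf M$;
- (node regeneration) in each protocol, the transmissions received by the newcomer $i$ determine $\mathsf W_i$;
- (repair secrecy) $I(\mathsf M;(\mathsf V_a:a\in\mathcal E))=0$ whenever $|\mathcal E|=\ell$.

We consider three classes of protocols, each with a bandwidth parameter $\beta$.

1. *Direct repair.* Each helper makes one transmission, of size at most $\beta$, to the newcomer. Nothing else is sent.
2. *Relayed repair.* Each helper first computes from its content an *extract* of size at most $\beta$, and afterwards uses its content only through this extract. Its transmissions have total size at most $\beta$. The newcomer sends nothing.
3. *Conferencing repair.* For each ordered pair $(a,b)$, the transmissions from $a$ to $b$ in one repair have total size at most $\beta$.

For linear protocols, the extract condition in class 2 follows from the limit on transmissions. Each transmitted symbol is a linear function of the content plus a linear function of the received data, and the first summands form an extract.

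Let $\mathcal R^{\rm dir}_{n,k,d,\ell}\subseteq\mathcal R^{\rm rel}_{n,k,d,\ell}\subseteq\mathcal R^{\rm con}_{n,k,d,\ell}$ be the closures of the achievable pairs $(\bar\alpha,\bar\beta)=(\alpha/B,\beta/B)$ in the three classes. Each region is closed under increasing either coordinate and is convex by space sharing. The first is the region studied in [5].

Throughout, let
$$m:=k-\ell,\qquad h:=2d-k-\ell+1,\qquad T_{k,d,\ell}:=\sum_{j=\ell}^{k-1}(d-j)=\frac{mh}{2}.$$
The SRK point is $(d/T_{k,d,\ell},\,1/T_{k,d,\ell})\in\mathcal R^{\rm dir}_{n,k,d,\ell}$.

Without secrecy, the direct region was recently determined for linear codes [14], and for all codes when $k=d$ [15]. The only outside result that our proofs use is the latter, due to Tian. It states that
$$\mathcal R^{\rm dir}_{n,d,d,0}=\operatorname{conv}\left\{\left(\frac{t}{(t-1)(d+1)},\frac{t}{d(d+1)}\right):t\in[2:d+1]\right\}+\mathbb R_{\ge0}^2. \tag{1}$$
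Its converse part [15, Theorem 1] holds for any file distribution: if a direct $(d+1,d,d)$ code stores a file of entropy $F>0$, then $(\alpha/F,\beta/F)$ lies in (1). We need this only for Theorem 3.

## III. New Results

**Theorem 1.** *For all $0\le\ell<k\le d<n$, the region $\mathcal R^{\rm con}_{n,k,d,\ell}$ is the set of pairs satisfying*
$$\bar\beta\ \ge\ \frac1{m(d-\ell)}, \tag{2}$$
$$d\left(\bar\alpha-\frac1m\right)\ \ge\ \frac{k\ell}{mh}, \tag{3}$$
$$d(m-1)\left(\bar\alpha-\frac1m\right)\ \ge\ k\ell\left(\frac1m-(d-k+1)\bar\beta\right). \tag{4}$$
*Its corner points are attained by linear codes over any finite field with at least $n$ elements, using at most three rounds. The region is unchanged if the bandwidth limit is imposed only on the links into the newcomer.*

To see the shape of the region, consider the points
$$A_1=\left(\frac1m+\frac{k\ell}{dm(d-\ell)},\ \frac1{m(d-\ell)}\right),\qquad A_2=\left(\frac1m+\frac{k\ell}{dmh},\ \frac2{mh}\right). \tag{5}$$
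The point $A_1$ meets (2) and (4) with equality, and $A_2$ meets (3) and (4) with equality. If $1\le\ell\le k-2$, then $d-\ell<h<2(d-\ell)$, so these are two distinct corners joined by the edge (4). In the remaining cases (4) is redundant. The only corner is then $A_1$ if $\ell=0$, and $A_2$ if $\ell=k-1$.

The point $A_2$ has the bandwidth of the SRK point. For $\ell=k-1$, where the SRK point is optimal for direct repair [5], conferencing lowers $\bar\alpha$ from $1+\frac{\ell}{d-\ell}$ to $1+\frac{k}{2d}\cdot\frac{\ell}{d-\ell}$. For $k=d=n-1$ and $\ell=1$, the codes of [5] have
$$B/\alpha=\frac{(t-1)(n-t)}{t}\le n+1-2\sqrt n,$$
whereas $A_2$ has $B/\alpha=n-3+2/n$.

In every code, any $d$ nodes determine the contents of all nodes, because they can simulate any repair. Our next result gives the cost of asking fewer nodes to do so.

**Theorem 2.** *Let $r\in[k:d]$. Among conferencing codes in which any $r$ nodes determine the contents of all nodes, the tradeoff region is given by (2)–(4) with the leading factor $d$ on the left of (3) and (4) replaced by $r$.*

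Theorem 1 is the case $r=d$. If $\ell\ge1$, the minimum of $\bar\alpha-1/m$ at any feasible bandwidth is positive and proportional to $1/r$. A code whose key can be decoded from any $k$ nodes satisfies the hypothesis with $r=k$, and so is strictly suboptimal when $k<d$.

Finally, we turn to relayed repair, whose total traffic is at most $d\beta$, as in direct repair.

**Theorem 3.** *For all $0\le\ell<d<n$,*
$$\mathcal R^{\rm rel}_{n,d,d,\ell}=\frac{d(d+1)}{(d-\ell)(d-\ell+1)}\ \mathcal R^{\rm dir}_{n,d,d,0}. \tag{6}$$
*This region has exactly $d$ corner points,*
$$\frac{1}{(d-\ell)(d-\ell+1)}\left(\frac{td}{t-1},\ t\right),\qquad t\in[2:d+1], \tag{7}$$
*each attained by a linear code with two rounds over a sufficiently large field.*

For the $(7,6,6,1)$ problem solved in [5], the three regions compare as follows.

| Repair | Corner points $(\bar\alpha,\bar\beta)$ |
|---|---|
| Direct [5] | $(\frac25,\frac1{15})$, $(\frac38,\frac18)$ |
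| Relayed | $(\frac25,\frac1{15})$, $(\frac3{10},\frac1{10})$, $(\frac4{15},\frac2{15})$, $(\frac14,\frac16)$, $(\frac6{25},\frac15)$, $(\frac7{30},\frac7{30})$ |
| Conferencing | $(\frac6{25},\frac1{25})$, $(\frac7{30},\frac1{15})$ |

## IV. New Code Constructions

Fix distinct elements $z_1,\dots,z_n$ of a field $\mathbb F_q$, and measure sizes in field symbols. For a polynomial $P(x,y)$, define the *column* and the *row* of node $a$ by
$$C_a(x):=P(x,z_a),\qquad R_a(y):=P(z_a,y).$$
We call the pair $(C_a,R_a)$ the *cross* of $a$. Two crosses overlap, since
$$C_a(z_b)=R_b(z_a). \tag{8}$$
In the minimum-bandwidth codes of Wang and Zhang [16], a node stores its whole cross. In ours it stores only a part, and each symbol it receives is a value of its own column or row. Thus it never learns more than its cross.

Both constructions spread data over subsets of nodes by interpolation. For a finite-dimensional $\mathbb F_q$-space $\mathcal X$ and $0\le s\le r\le n$, let $\mathrm{Sym}_{s,r}(\mathcal X)$ be the space of symmetric polynomials $G(\xi_1,\dots,\xi_s)$ with coefficients in $\mathcal X$ and degree at most $r-s$ in each variable. For a set $\mathcal I$ of $s$ nodes, write $G(\mathcal I)$ for the value at $(z_a:a\in\mathcal I)$. A linear map on $\mathcal X$, such as taking a column, acts on $G$ coefficient by coefficient.

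**Lemma 1.** *For any set $\Omega$ of $r$ nodes, the map $G\mapsto(G(\mathcal I):\mathcal I\subseteq\Omega,\ |\mathcal I|=s)$ is a bijection from $\mathrm{Sym}_{s,r}(\mathcal X)$ onto $\mathcal X^{\binom rs}$.*

This is a form of Chung–Yao interpolation [17], and a proof is included in the Appendix. It plays the role that exterior powers play in determinant codes [18], [19]. For $s\ge1$, put $G_a:=G(z_a,\xi_2,\dots,\xi_s)$. Then $G_a\in\mathrm{Sym}_{s-1,r-1}(\mathcal X)$, and $G(\mathcal I)=G_a(\mathcal I\setminus\{a\})$ whenever $a\in\mathcal I$.

### A. Codes for Theorems 1 and 2

Fix $r\in[k:d]$ and $j\in\{1,2\}$. Let $\mathcal P_j$ be the space of polynomials $P=\sum_{(u,w)\in\Lambda_j}p_{uw}x^uy^w$, where
$$\Lambda_1=[0:d-1]\times[0:k-1],$$
$$\Lambda_2=\big([0:d]\times[0:k-1]\big)\cup\big([0:k-1]\times[0:d-1]\big).$$
The space $\mathcal P_2$ is the one used in [16] for a single failure. Following the key placement of [3], call $p_{uw}$ a *message coefficient* if $u,w\ge\ell$, and a *key coefficient* otherwise. With $\sigma_1:=d-\ell$ and $\sigma_2:=h$, there are $m\sigma_j$ message coefficients.

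We single out two parts of the cross of node $a$.

- Its *share* consists of the coefficients of degree at least $\ell$ in $C_a$ and those of degree at least $k$ in $R_a$. It has $\sigma_j$ symbols.
- Its *seed* consists of the $\ell$ coefficients of degree less than $\ell$ in $C_a$.

A node that holds both knows its entire column.

Let $L=\binom rk$. In a fixed basis of the scalar symmetric polynomials, an element $G\in\mathrm{Sym}_{k,r}(\mathcal P_j)$ is a list of $L$ polynomials from $\mathcal P_j$. Fill their message coefficients with $\mathsf M$ and their key coefficients with $\mathsf K$. Node $a$ stores *its share of $G$ and its seed of $G_a$*. Thus
$$B=m\sigma_jL,\qquad \alpha=\sigma_jL+\ell\binom{r-1}{k-1}=\left(\sigma_j+\frac{k\ell}{r}\right)L. \tag{9}$$
For each set $\mathcal I$ of $k$ nodes, every node knows its share of $G(\mathcal I)$, and the members of $\mathcal I$ also know their seeds of $G(\mathcal I)$. We now verify the three requirements.

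*1) Reconstruction.* Suppose that the shares of some $P\in\mathcal P_j$ are given at $k$ nodes. For $w\ge k$, the coefficient of $y^w$ in $R_a$ is $\sum_{u<k}p_{uw}z_a^u$. Interpolation at the $k$ nodes therefore gives every $p_{uw}$ with $w\ge k$.

For $u\ge\ell$, the coefficient of $x^u$ in $C_a$ is $\sum_wp_{uw}z_a^w$. Only the terms with $w<k$ remain unknown, and a second interpolation gives them. All message coefficients are now known. Applying this to the $L$ components of $G$ recovers $\mathsf M$.

If the $k$ seeds are given too, the second step also works for $u<\ell$ and recovers all of $P$. Hence any set $\Omega$ of $r$ nodes determines $G(\mathcal I)$ for every $k$-subset $\mathcal I\subseteq\Omega$. By Lemma 1 it determines $G$, as Theorem 2 requires.

*2) Repair.* Let $i$ be the newcomer, and choose $\Omega\subseteq\mathcal D$ with $|\Omega|=r$. For all $k$-subsets $\mathcal I\subseteq\Omega$ in parallel, run the following steps on $P=G(\mathcal I)$.

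- *Completing the rows.* Each $a\in\mathcal I$ sends $C_a(z_b)$ to every other helper $b$. By (8), each helper $b$ now knows $R_b$ at the $k$ points $z_a$, $a\in\mathcal I$. (If $b\in\mathcal I$, it computes the value at $z_b$ itself.) Its share contains the coefficients of $R_b$ of degree at least $k$, so it knows $R_b$.
- *Completing the columns, for $j=2$ only.* Choose $\ell$ helpers. Each chosen helper $b$ sends $R_b(z_a)$ to every other helper $a$. Each helper $a$ now knows $C_a$ at $\ell$ points. Together with its share, these determine $C_a$.
- *Delivery.* Each helper $b$ sends $R_b(z_i)=C_i(z_b)$ to the newcomer. If $j=2$, it also sends $C_b(z_i)=R_i(z_b)$.

If $j=1$, the newcomer interpolates $C_i$, which has degree less than $d$ and consists of its share and seed. If $j=2$, it first interpolates $R_i$, which has degree less than $d$. This gives the additional value $C_i(z_i)=R_i(z_i)$, and the $d+1$ values determine $C_i$, which has degree at most $d$.

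In both cases the newcomer obtains its share and seed of every $G(\mathcal I)$ with $\mathcal I\subseteq\Omega$. By Lemma 1 it has its share and seed of $G$, and hence its lost content. Each directed link carries at most $j$ symbols for each $\mathcal I$, so we may take
$$\beta=jL. \tag{10}$$

*3) Secrecy.* Everything that node $a$ stores or receives, in any repair, is a function of its crosses of the $L$ components of $G$. These components are independent, so it suffices to treat one uniform $P\in\mathcal P_j$.

Let $|\mathcal E|=\ell$ and $g(x)=\prod_{a\in\mathcal E}(x-z_a)$. For each message index $(u,w)$, put
$$Z_{uw}(x,y)=g(x)g(y)\,x^{u-\ell}y^{w-\ell}.$$
This polynomial is $x^uy^w$ plus other monomials $x^{u'}y^{w'}$ with $u'\le u$ and $w'\le w$. It lies in $\mathcal P_j$, because $\Lambda_j$ is closed under decreasing either coordinate. Its cross at every node of $\mathcal E$ is zero.

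By triangularity, the message parts of the $Z_{uw}$ span the message space. Given two message values, we can therefore find a combination $Z$ of the $Z_{uw}$ whose message part is their difference. The map $P\mapsto P+Z$ is a bijection between the polynomials carrying the two values, and it preserves the crosses of $\mathcal E$. The distribution of these crosses thus does not depend on the message.

By (9) and (10), the code achieves
$$(\bar\alpha,\bar\beta)=\left(\frac1m+\frac{k\ell}{rm\sigma_j},\ \frac{j}{m\sigma_j}\right).$$
For $r=d$ this is $A_j$. For general $r$, the discussion after (5) applies in the same way, so space sharing proves the achievability parts of Theorems 1 and 2.

For $j=1$, the exchange on a single $P$ is that of [9, Construction 4] with the helpers as receivers and with stored seeds in place of fresh randomness. The outer polynomial $G$ lets each node store only a fraction $k/r$ of its seeds, while every helper set still holds enough of them.

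### B. Codes for Theorem 3

Let $k=d$ and fix $t\in[2:d+1]$. Let $\mathcal Q$ be the space of polynomials $P(x,y)$ of degree at most $t-1$ in $x$ and at most $t-2$ in $y$. Take $G$ uniform on $\mathrm{Sym}_{t,d+1}(\mathcal Q)$. The message will be a linear function of $G$, chosen in step 3. Node $a$ stores its column of $G_a$, so
$$\alpha=t\binom d{t-1}. \tag{11}$$
For each set $\mathcal T$ of $t$ nodes, the members of $\mathcal T$ know their columns of $G(\mathcal T)$. These columns take the place of a parity group of the layered code.

*1) Reconstruction.* Given $d$ nodes, add any other node to form a set $\Omega$. Every $t$-subset $\mathcal T\subseteq\Omega$ contains at least $t-1$ of the given nodes, and their columns determine $G(\mathcal T)$. Lemma 1 then gives $G$.

*2) Repair.* For each $t$-set $\mathcal T$ with $i\in\mathcal T\subseteq\mathcal D\cup\{i\}$, work with $P=G(\mathcal T)$. Each helper $a\in\mathcal T$ extracts $C_a$ and sends $C_a(z_b)$ to every other member $b$ of $\mathcal T$. Every member, including $i$, now knows its row at the $t-1$ points indexed by $\mathcal T\setminus\{i\}$, and so knows the whole row.

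Each helper $b\in\mathcal T$ then sends $R_b(z_i)$ to $i$. Counting $R_i(z_i)$, the newcomer has $t$ values of $C_i$ and recovers it. As $\mathcal T\setminus\{i\}$ ranges over all $(t-1)$-subsets of $\mathcal D$, Lemma 1 gives the newcomer its column of $G_i$.

A helper extracts $t$ symbols and sends $t$ symbols for each $\mathcal T$ that contains it. This is therefore relayed repair with
$$\beta=t\binom{d-1}{t-2}. \tag{12}$$

*3) Secrecy.* The view of node $a$ is a function of its cross of $G_a$. Fix $\mathcal E$ with $|\mathcal E|=\ell$, and a set $\Omega\supseteq\mathcal E$ of $d+1$ nodes. Let $\mathcal Z_{\mathcal E}$ be the space of all $Z\in\mathrm{Sym}_{t,d+1}(\mathcal Q)$ such that, for every $t$-subset $\mathcal T\subseteq\Omega$,
$$\prod_{a\in\mathcal T\cap\mathcal E}(x-z_a)(y-z_a)\quad\text{divides}\quad Z(\mathcal T).$$
For such $Z$ and $a\in\mathcal E$, the cross of $Z_a$ at node $a$ vanishes on all $(t-1)$-subsets of $\Omega\setminus\{a\}$. By Lemma 1 it is zero. Adding an element of $\mathcal Z_{\mathcal E}$ to $G$ therefore leaves the views of $\mathcal E$ unchanged.

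If $|\mathcal T\setminus\mathcal E|=e$, the permitted values of $Z(\mathcal T)$ form a space of dimension $e(e-1)$. This is the number of ordered pairs of distinct nodes in $\mathcal T\setminus\mathcal E$. The values can be chosen independently by Lemma 1, so counting pairs gives
$$\dim\mathcal Z_{\mathcal E}=(d-\ell+1)(d-\ell)\binom{d-1}{t-2}=:B. \tag{13}$$

Choose a linear map $\mu:\mathrm{Sym}_{t,d+1}(\mathcal Q)\to\mathbb F_q^B$ that is bijective on every $\mathcal Z_{\mathcal E}$. One exists if $q>B\binom n\ell$, since the product of the relevant determinants is a nonzero polynomial of degree $B\binom n\ell$ in the entries of $\mu$. Set $\mathsf M=\mu(G)$, and let $\mathsf K$ be a complementary set of coordinates of $G$. Translation by $\mathcal Z_{\mathcal E}$ takes any message value to any other without changing the views of $\mathcal E$, which proves secrecy.

Dividing (11) and (12) by (13) gives the points (7).

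## V. Proof of the Converse Results

We compare lower and upper bounds on the total entropy held in the system. The lower bounds rest on the fact that every transmission is known at both ends of its link. We begin with three preparations.

*1) A subsystem.* Keep only the nodes $[1:d+1]$ and the $d+1$ repairs among them. This can only shrink the views, so all requirements remain valid.

*2) Symmetry.* As in [20], run $(d+1)!$ independent copies of the code, one for each relabeling of the nodes. This preserves $(\bar\alpha,\bar\beta)$, the class of the protocols, and the hypothesis of Theorem 2. We may therefore assume that all joint entropies below are invariant under permutations of the nodes.

*3) Link variables.* Let $\mathsf S_{b\to a}$ be everything that $b$ sends to $a$ during the repair of $a$, so that $H(\mathsf S_{b\to a})\le\beta$. This is the only bandwidth constraint used for Theorems 1 and 2. Let $\mathsf Y_{ab}=\mathsf Y_{ba}$ be everything exchanged between $a$ and $b$, in either direction, in all $d+1$ repairs. Put
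$$\mathsf U_a:=(\mathsf Y_{ab}:b\ne a).$$
Then $\mathsf W_a$ is a function of $\mathsf U_a$, and $\mathsf U_a$ is a function of $\mathsf V_a$.

A set used as a subscript denotes the corresponding collection. Let $\mathcal E=[1:\ell]$ and $\mathcal A=[\ell+1:k]$, and define
$$F:=H(\mathsf W_{[1:d+1]}),\qquad Q:=H\big((\mathsf Y_{ab}:a,b\in\mathcal A,\ a<b)\mid\mathsf U_{\mathcal E}\big).$$
The following lemmas are proved in the Appendix.

**Lemma 2.** *If any $r$ nodes determine all the contents, where $r\in[k:d]$, then*
$$F-\frac kmB\ \le\ r\left(\alpha-\frac Bm\right). \tag{14}$$

**Lemma 3.** *We have*
$$F\ \ge\ \frac{T_{k,d,0}}{T_{k,d,\ell}}\,B=\left(\frac km+\frac{k\ell}{mh}\right)B. \tag{15}$$

**Lemma 4.** *If $m\ge2$, then*
$$F-\frac kmB\ \ge\ \frac{k\ell}{m(m-1)}\,Q. \tag{16}$$

### A. Proof for Theorems 1 and 2

It suffices to treat Theorem 2, since every code satisfies its hypothesis with $r=d$. First,
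$$B\overset{(a)}{=}H(\mathsf M\mid\mathsf U_{\mathcal E})\overset{(b)}{\le}H(\mathsf W_{\mathcal A}\mid\mathsf U_{\mathcal E})\overset{(c)}{\le}H\big((\mathsf S_{b\to a}:a\in\mathcal A,\ b\notin\mathcal E\cup\{a\})\mid\mathsf U_{\mathcal E}\big). \tag{17}$$
Here (a) is secrecy. Step (b) holds because $\mathsf U_{\mathcal E}$ and $\mathsf W_{\mathcal A}$ determine the contents of $k$ nodes. Step (c) uses node regeneration and the fact that $\mathsf U_{\mathcal E}$ contains all transmissions from $\mathcal E$.

The last collection in (17) has $m(d-\ell)$ members. Hence $B\le m(d-\ell)\beta$, which is (2).

Next, (14) and (15) give
$$r\left(\alpha-\frac Bm\right)\ge\frac{k\ell}{mh}B,$$
which is (3) with leading factor $r$.

For $m=1$, inequality (4) follows from (2), so let $m\ge2$. In (17), the variables $\mathsf S_{b\to a}$ with $b\in\mathcal A$ belong to the collection that defines $Q$. There are $m(d-k+1)$ others, so
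$$B\le Q+m(d-k+1)\beta. \tag{18}$$
Combining (14), (16) and (18) yields
$$r(m-1)\left(\alpha-\frac Bm\right)\ge\frac{k\ell}{m}Q\ge k\ell\left(\frac Bm-(d-k+1)\beta\right).$$
After division by $B$, this is (4) with leading factor $r$. ∎

### B. Proof for Theorem 3

Let $k=d$ and consider a relayed code. The $d$ extracts in a repair determine all its transmissions, and hence the lost content. If the extracts were sent straight to the newcomer, the subsystem would thus be a direct $(d+1,d,d)$ code, without secrecy, for the file $\mathsf W_{[1:d+1]}$. By Tian's theorem, $(\alpha/F,\beta/F)$ belongs to the region (1).

Lemma 3, applied to the original relayed protocols, gives
$$\frac FB\ge\frac{T_{d,d,0}}{T_{d,d,\ell}}=\frac{d(d+1)}{(d-\ell)(d-\ell+1)}.$$
The region (1) is closed under increasing either coordinate, so $(\alpha/B,\beta/B)$ lies in the right-hand side of (6). Finally, the $d$ points (7) lie on a strictly convex decreasing curve, so each is a corner. ∎

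## VI. Concluding Remarks

For $k=d$, the loss of corner points under secrecy comes from the way repair data are routed. With the same storage and the same total traffic, deterministic relaying restores every corner. With a per-link limit, the region has a closed form for all parameters. The storage needed above the secret sharing limit is then precisely the cost of storing the randomness that a protocol such as [9] draws afresh.

We have not determined $\mathcal R^{\rm rel}_{n,k,d,\ell}$ for $k<d$. We also do not know whether Theorem 3 remains true for nonlinear protocols if the extract condition is dropped and only the total transmission of each helper is limited. A further question is how the region of Theorem 1 grows when each repair may use a limited amount of fresh randomness.

## Appendix: Proof of the Technical Lemmas

*Proof of Lemma 1.* It suffices to take $\mathcal X=\mathbb F_q$. The monomial symmetric polynomials form a basis indexed by the multisets of size $s$ from $[0:r-s]$, so the dimension is $\binom rs$. For an $s$-subset $\mathcal I\subseteq\Omega$, the polynomial
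$$\prod_{p=1}^s\ \prod_{b\in\Omega\setminus\mathcal I}(\xi_p-z_b)$$
belongs to the space and is nonzero at $\mathcal I$. It vanishes at every other $s$-subset of $\Omega$, since such a subset meets $\Omega\setminus\mathcal I$. The evaluation map is therefore onto, and hence bijective. ∎

*Proof of Lemma 2.* By recovery and secrecy,
$$\sum_{j=\ell+1}^kI(\mathsf M;\mathsf W_j\mid\mathsf W_{[1:j-1]})=I(\mathsf M;\mathsf W_{[1:k]})-I(\mathsf M;\mathsf W_{[1:\ell]})=B.$$
Choose an index $j\le k$ whose term is at least $B/m$. For every $i>k$,
$$H(\mathsf W_i\mid\mathsf W_{[1:i-1]})\overset{(a)}{\le}H(\mathsf W_i\mid\mathsf W_{[1:j-1]},\mathsf M)\overset{(b)}{=}H(\mathsf W_j\mid\mathsf W_{[1:j-1]},\mathsf M)\overset{(c)}{\le}\alpha-\frac Bm.$$
Here (a) holds because $\mathsf W_{[1:i-1]}$ determines $\mathsf M$, (b) is symmetry, and (c) follows from the choice of $j$. Therefore
$$F=H(\mathsf W_{[1:r]})\le k\alpha+(r-k)\left(\alpha-\frac Bm\right),$$
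which rearranges to (14). ∎

*Proof of Lemma 3.* We apply to the variables $\mathsf U_a$ an averaging argument of the kind used for minimum-bandwidth codes in [5], [21]. For $j\in[0:k-1]$ and distinct $a,b>j$, put
$$v_j:=H(\mathsf U_a\mid\mathsf U_{[1:j]}),\qquad y_j:=H(\mathsf Y_{ab}\mid\mathsf U_{[1:j]}).$$
By symmetry, these do not depend on $a$ or $b$.

Given $\mathsf U_{[1:j]}$, only $d-j$ components of $\mathsf U_a$ can be unknown. Thus
$$v_j\le(d-j)y_j. \tag{19}$$
For $j\le k-2$, the variable $\mathsf Y_{j+1,d+1}$ is a component of both $\mathsf U_{j+1}$ and $\mathsf U_{d+1}$. Thus
$$v_j-v_{j+1}=I(\mathsf U_{d+1};\mathsf U_{j+1}\mid\mathsf U_{[1:j]})\ge y_j. \tag{20}$$
Together, (19) and (20) show that $v_j/(d-j)$ is nonincreasing in $j$.

Let $\Gamma:=H(\mathsf U_{\mathcal A}\mid\mathsf U_{\mathcal E})$. By the chain rule and this monotonicity,
$$\Gamma=\sum_{j=\ell}^{k-1}v_j\le T_{k,d,\ell}\frac{v_\ell}{d-\ell},\qquad H(\mathsf U_{\mathcal E})=\sum_{j=0}^{\ell-1}v_j\ge(T_{k,d,0}-T_{k,d,\ell})\frac{v_\ell}{d-\ell}. \tag{21}$$
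Repair is deterministic, so every $\mathsf U_a$ is a function of $\mathsf W_{[1:d+1]}$. Also, $\mathsf U_{[1:k]}$ determines $\mathsf M$, while $\mathsf U_{\mathcal E}$ is independent of $\mathsf M$. Consequently,
$$F\ge H(\mathsf U_{\mathcal E})+\Gamma,\qquad\Gamma\ge B. \tag{22}$$
From (21) and (22) we get $F\ge(T_{k,d,0}/T_{k,d,\ell})B$. The equality in (15) follows from $2T_{k,d,0}=k(h+\ell)$ and $2T_{k,d,\ell}=mh$. ∎

*Proof of Lemma 4.* Keep the notation of the previous proof. Conditioning gives $y_j\ge y_\ell$ for $j\le\ell$, so (20) implies $v_j\ge v_\ell+(\ell-j)y_\ell$. Summing over $j<\ell$,
$$H(\mathsf U_{\mathcal E})\ge\ell v_\ell+\binom{\ell+1}2y_\ell. \tag{23}$$
We bound both terms using $Q$. Subadditivity gives
$$Q\le\binom m2y_\ell. \tag{24}$$
Moreover,
$$mv_\ell-\Gamma\overset{(a)}{=}\sum_{a\in\mathcal A}I(\mathsf U_a;\mathsf U_{[\ell+1:a-1]}\mid\mathsf U_{\mathcal E})\overset{(b)}{\ge}\sum_{a\in\mathcal A}H\big((\mathsf Y_{ab}:\ell<b<a)\mid\mathsf U_{\mathcal E}\big)\overset{(c)}{\ge}Q. \tag{25}$$
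Here (a) is the chain rule. Step (b) holds because the listed link variables are part of both arguments of the mutual information, and (c) is subadditivity.

Substituting (23)–(25) into (22) gives
$$F\ge\Gamma+\frac\ell m(\Gamma+Q)+\frac{\ell(\ell+1)}{m(m-1)}Q=\frac km\Gamma+\frac{k\ell}{m(m-1)}Q.$$
Since $\Gamma\ge B$, inequality (16) follows. ∎
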